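\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsthm}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\def\P{{\mathbb P}}
\newcommand{\Ind}{\mathbf 1}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\pt}{\partial}
\newcommand{\ep}{\epsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\sA}{\mathsf A}
\newcommand{\Wr}{\operatorname{Wr}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newtheorem*{example}{Example}

\title[Differentially transcendental boundaries in sequential testing]{Differentially transcendental boundaries in sequential tests of a Brownian drift}
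\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 62L10, 60G40; Secondary 12H05, 35R35, 40G10}
\keywords{Sequential hypothesis testing; optimal stopping; differential transcendence; Borel summation}

\begin{document}

\begin{abstract}
We consider Bayesian sequential tests of the sign of the drift $B$ of a Brownian motion, with an infinite horizon, a constant observation cost $c$, and the loss $|B|^\alpha$ for a wrong decision, where $\alpha\geq0$ is rational. For normal priors, which cover the problems of Bather ($\alpha=0$) and Chernoff ($\alpha=1$), the optimal boundaries are shown to satisfy no algebraic differential equation. Hence they have no closed form in terms of elementary functions, the normal distribution function, or other solutions of such equations. Their large-time expansion diverges, but for large times its Borel sum is the exact boundary. The same holds at large times in the symmetric Kiefer--Weiss problem. For all but countably many $c$, differential transcendence is then extended to every prior with a positive density at the origin, and to every symmetric prior whose support is compact, excludes the origin and has more than two points.
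\end{abstract}

\maketitle

\section{Introduction}

A statistician observes the process
\[X_t=Bt+W_t,\]
where $W$ is a standard Brownian motion and the drift $B$ is an independent random variable with prior distribution $\mu$. She pays $c>0$ per unit of time, and on stopping she must declare whether $B<0$ or $B\geq0$. A wrong declaration costs $|B|^\alpha$. The Bayes test stops when $X$ leaves a region between two curves, and to solve the problem is to find these curves. Throughout the article the horizon is infinite and $\alpha\geq0$ is rational.

If $\mu$ has two atoms, the Bayes test is Wald's sequential probability ratio test and the curves are explicit straight lines, see \cite[Section 21]{PS}. The normal prior was taken up by Chernoff \cite{C} for $\alpha=1$ and by Bather \cite{B} for $\alpha=0$. No formula for the boundaries was found. They have been studied through asymptotic expansions, see \cite{BC} and \cite{L88}, and through an integral equation, see \cite{ZM}. Chernoff's boundary has since become the basis of a model of response times in economics \cite{FSS}. The problem of Kiefer and Weiss \cite{KW}, in which the largest expected sample size is minimised, has a similar history, see \cite{L73}.

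Ekstr\"om and Vaicenavicius \cite{EV} asked whether the problem can be solved for priors with more than two atoms. For $\alpha=0$ and a general prior, they proved that the boundaries are monotone and continuous on the scale of posterior probabilities, and that they solve a pair of integral equations. Bayraktar and Wang \cite{BW} have recently extended the monotonicity to exponential families and to general monotone posterior statistics. In \cite{EV}, as elsewhere in this literature, explicit solutions are taken to be unavailable. We know of no proof of this, for any prior.

In this article we give such a proof. A function $b$ is \emph{differentially algebraic} if $Q(t,b,b',\dots,b^{(r)})=0$ for some non-zero polynomial $Q$, and \emph{differentially transcendental} otherwise. The first class contains the elementary functions, the normal distribution function, and the Bessel, hypergeometric, elliptic and Painlev\'e functions. It is closed under arithmetic operations, composition, inversion and indefinite integration. Differential transcendence therefore rules out every finite formula, explicit or implicit, built from these ingredients. The model for such statements is H\"older's theorem on the Gamma function \cite{H}; see \cite{Ru} for a survey.

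For every normal prior and every $c>0$, we show that the optimal boundaries are real analytic and satisfy no algebraic differential equation on any time interval (Theorem~\ref{T:normal}). They do have an exact representation of another kind. Their large-time expansion is a series with rational coefficients $a_n$, which satisfy
\[\lim_{n\to\infty}\Big(\frac{a_n}{n!}\Big)^{1/n}=\frac{8(2+\alpha)}{\pi^2}.\]
In particular, the series of Breakwell and Chernoff \cite{BC} diverges. Its Borel sum equals the boundary for large times, and gives it at all times by analytic continuation. The corresponding statements hold at large times for the symmetric Kiefer--Weiss problem (Theorem~\ref{T:KW}).

We then turn to general priors. If $\mu$ has a positive density at the origin, the boundaries are differentially transcendental for all but countably many $c$ (Theorem~\ref{T:density}). If $\mu$ is symmetric and its support is compact and excludes the origin, the same is true unless $\mu$ has exactly two atoms (Theorem~\ref{T:gap}). Thus, within these two classes, Wald's case is the only one in which the boundaries are differentially algebraic for a whole interval of costs. A four-point example shows that exceptional costs do occur.

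The obstruction is the transcendence of $\pi$. When the continuation region is thin, the expansion of its boundary is generated by rational operations, whereas its rate of divergence is governed by the lowest eigenvalue $\pi^2/4$ of $-\pt^2$ on $[-1,1]$. An algebraic differential equation would force this rate to be algebraic. To prove that the rate is attained, we use coordinates in which the recursion for the coefficients has no cancellations. General priors are reduced to this situation by showing that the boundaries are analytic in $c$ and then passing to a limit. For a prior with a density we let $c\to0$. For a prior with a gap we let $c\to\infty$ and magnify the resulting expansion at a \emph{complex} time where the volatility of the posterior vanishes.

Several of the tools are classical. That the growth of a formal solution is governed by the linearised equation is familiar from \cite{M}, and the estimates for products of factorially divergent series are in the spirit of \cite{Be} and \cite{Bo}. Fixed-point arguments in the Borel plane are described in \cite{Co}. Hodograph and Legendre transforms of free-boundary problems are used in \cite{KN}, analyticity of the boundary in the Stefan problem is proved in \cite{F}, and analyticity through a time-shift parameter follows the idea of \cite{A}. For limits of differentially algebraic functions, see \cite{BR}. Our methods leave open the case of asymmetric priors with a gap at the origin, and that of priors which are singular there.

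Section~\ref{S:form} formulates the stopping problem. Section~\ref{S:alg} gives a criterion for differential transcendence, which is applied to a model free-boundary problem in Section~\ref{S:model}. Analyticity of the optimal boundaries is proved in Section~\ref{S:an}. Section~\ref{S:normal} treats the normal prior and the Kiefer--Weiss problem, and Section~\ref{S:gen} treats general priors.

\section{Problem formulation and a verification lemma}\label{S:form}

Let $h(\theta)=\theta^\alpha$ for $\theta\geq0$ and $h(\theta)=-|\theta|^\alpha$ for $\theta<0$, with $0^0=1$. All priors are assumed to have a finite moment of order $\alpha$ and to charge both open half-lines. A test consists of an integrable $\mathbb F^X$-stopping time $\tau$ and an $\mathcal F^X_\tau$-measurable decision $d\in\{0,1\}$. Put $M_t=\E[h(B)\mid\mathcal F^X_t]$. For a given $\tau$ it is best to decide according to the sign of $M_\tau$, and
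\begin{equation}\label{risk}
\inf_d\E\big[|B|^\alpha\Ind_{\{d\neq\Ind_{\{B\geq0\}}\}}+c\tau\big]
=\tfrac12\E|B|^\alpha-\tfrac12\E\big[|M_\tau|-2c\tau\big].
\end{equation}
For $t>0$, let
\[L(t,x)=\int e^{\theta x-\theta^2t/2}\mu(\mathrm d\theta),\qquad
\mu_{t,x}(\mathrm d\theta)=\frac{e^{\theta x-\theta^2t/2}}{L(t,x)}\mu(\mathrm d\theta),\]
and $m(t,x)=\int h\ud\mu_{t,x}$. Then $\mu_{t,x}$ is the posterior distribution given $X_t=x$, and $M_t=m(t,X_t)$, see \cite[Section 3]{EV}. Note that $m_x>0$, since it is the posterior covariance of $h(B)$ and $B$. Write $\P_{t,x}$ for the law under which $X$ starts from $x$ at time $t$ and $B$ has distribution $\mu_{t,x}$. In its own filtration $X$ is a diffusion with generator $\cA=\frac12\pt_x^2+(L_x/L)\pt_x$, and
\begin{equation}\label{htrans}
L\,(\pt_t+\cA)f=(\pt_t+\tfrac12\pt_x^2)(Lf),\qquad(\pt_t+\cA)m=0 .
\end{equation}
By \eqref{risk}, the testing problem reduces to
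\[v(t,x)=\sup_\tau\E_{t,x}\big[|M_{t+\tau}|-2c\tau\big],\qquad t>0,\]
with continuation region $\mathcal C=\{v>|m|\}$.

These definitions also make sense when $\mu$ is Lebesgue measure, which we allow and call the \emph{flat prior}. Then $\mu_{t,x}$ is normal with mean $x/t$ and variance $1/t$. Every normal prior is thus obtained from the flat one by a translation of the $(t,x)$-plane.

\begin{lemma}\label{L:ver}
Let $t_0>0$, let $b_1<b_2$ be continuous on $[t_0,\infty)$, and put $\mathcal O=\{(t,x):b_1(t)<x<b_2(t)\}$. Let $\tilde v\in C^1([t_0,\infty)\times\R)$ have a locally bounded weak derivative $\tilde v_{xx}$. Assume that $\tilde v-|m|$ is bounded, positive on $\mathcal O$ and zero elsewhere, and that $(\pt_t+\cA)\tilde v=2c\Ind_{\mathcal O}$ almost everywhere. Then $v=\tilde v$ for $t\geq t_0$, and the exit time $\tau^*$ from $\mathcal O$ is optimal.
\end{lemma}

\begin{proof}
The martingale $M$ is uniformly integrable and $\tilde v-|m|$ is bounded. Hence the generalised It\^o formula \cite[Section 2.10]{Kr} and localisation give
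\[\E_{t,x}\big[\tilde v(t+\tau,X_{t+\tau})\big]=\tilde v(t,x)+2c\,\E_{t,x}\int_0^\tau\Ind_{\mathcal O}(t+s,X_{t+s})\ud s\]
for every integrable $\tau$, so $\tilde v\geq v$. The left-hand side is bounded uniformly in $\tau$. Taking $\tau=\tau^*\wedge n$ shows that $\tau^*$ is integrable, and taking $\tau=\tau^*$ gives equality.
\end{proof}

The symmetric Kiefer--Weiss problem, in its Lagrangian form (see \cite{L73}), is to minimise
\[\P(d=0\mid B=\vartheta)+\P(d=1\mid B=-\vartheta)+c\,\E[\tau\mid B=0]\]
for given $\vartheta,c>0$. By a change of measure, this amounts to maximising
\begin{equation}\label{KW}
\E\big[\Gamma(\tau,W_\tau)-c\tau\big],\qquad\Gamma(t,x)=-e^{-\vartheta|x|-\vartheta^2t/2}.
\end{equation}
Since $\Gamma$ is bounded, Lemma~\ref{L:ver} holds for this problem too, with $\Gamma$, $\frac12\pt_x^2$ and $c$ in place of $|m|$, $\cA$ and $2c$.

\section{Divergent series and algebraic differential equations}\label{S:alg}

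\subsection{Differentially algebraic functions}
We apply the definition from the introduction to analytic functions and to formal Laurent series, allowing $Q$ to have complex coefficients. An equivalent condition is that $f$ and its derivatives generate a field of finite transcendence degree over $\C(t)$. This gives the closure properties mentioned above, see \cite{Ru} and \cite{BR}. For series, it shows that the property is unaffected by multiplication by powers of $t$ and by substitutions $t\mapsto\pm t^k$ with $k\neq0$ an integer. It also shows that the property passes from $f$ to every series that is algebraic over $\C(t,f)$.

Let $\Wr_N[f]$ denote the Wronskian of all monomials of degree at most $N$ in $t,f,f',\dots,f^{(N)}$. It is a polynomial in $t$ and finitely many derivatives of $f$, and it vanishes identically exactly when these monomials are linearly dependent over $\C$. Thus
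\begin{equation}\label{wr}
f\text{ is differentially algebraic}\iff\Wr_N[f]\equiv0\text{ for some }N.
\end{equation}
An affine change of $t$ or a rescaling of $f$ only multiplies $\Wr_N[f]$ by a non-zero constant.

\subsection{A criterion for differential transcendence}

\begin{proposition}\label{P:crit}
Let $A(u)=\sum_{n\geq0}a_nu^n$ have rational coefficients, and assume that
\[\Lambda:=\limsup_{n\to\infty}|a_n/n!|^{1/n}\in(0,\infty).\]
If $A$ is differentially algebraic, then $\Lambda$ is an algebraic number.
\end{proposition}

\begin{proof}
Let $D=u\,\mathrm d/\mathrm du$. Series with rational coefficients that are linearly dependent over $\C$ are so over $\Q$. Hence there is a non-zero $Q\in\Q[u,Y_0,\dots,Y_r]$ with
\[Q[A]:=Q(u,A,DA,\dots,D^rA)=0.\]
Choose $Q$ of least total degree in the $Y_i$, and let $K\geq2$ be a bound for this degree. By minimality, the series $(\pt Q/\pt Y_i)[A]=\sum_jq_{ij}u^j$ do not all vanish. Put
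\[d=\max\{i-j:q_{ij}\neq0\},\qquad\chi(\omega)=\sum_{i-j=d}q_{ij}\,\omega^j.\]
Then $\chi$ is a non-zero polynomial with rational coefficients. It suffices to show that it has a root of modulus $1/\Lambda$.

\smallskip\noindent\underline{Step 1: peak indices.}
Write $a_n=n!\,\Lambda^n\eta_n$, so that $|\eta_n|\leq C_\delta e^{\delta n}$ for each $\delta>0$. We claim that for each $\delta>0$ there are arbitrarily large $n$ such that
\begin{equation}\label{peak}
\eta_n\neq0\quad\text{and}\quad|\eta_i|\leq e^{\delta|i-n|}|\eta_n|\quad\text{for all }i\geq0.
\end{equation}
(These are a variant of P\'olya peaks.) Take $N$ large with $|\eta_N|\geq e^{-\delta N/4}$, and let $n$ maximise $|\eta_i|e^{-\delta|i-N|}$ over $i$. Then \eqref{peak} follows from the triangle inequality. For $i\leq N/2$ the maximised quantity is at most $C_{\delta/4}e^{-3\delta N/8}$, so $n>N/2$.

Choose such indices $n_l\to\infty$ for a sequence $\delta_l\to0$. Along a subsequence, $\eta_{n_l+k}/\eta_{n_l}\to\xi_k$ for every $k\in\mathbb Z$, where $|\xi_k|\leq1$ and $\xi_0=1$.

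\smallskip\noindent\underline{Step 2: a limiting recurrence.}
Fix $k\in\mathbb Z$ and an integer $J$ larger than both $r-d$ and $2(rK+1-d)$. Write $A=A_1+A_2$, where $A_1$ consists of the terms of degree less than $J$, and expand $Q[A_1+A_2]$ in powers of the series $D^iA_2$. We take the coefficient of $u^n$ with $n=n_l+k$, divide it by $n!\,n^d\Lambda^n\eta_{n_l}$, and let $l\to\infty$.

The term $Q[A_1]$ is a polynomial and contributes nothing. The linear terms contribute a finite sum $\sum q'_{ij}(n-j)^ia_{n-j}$, in which $q'_{ij}=q_{ij}$ for $j<J$, while $i-j<d$ for $j\geq J$. Since $(n-j)^i(n-j)!\sim n!\,n^{i-j}$, this sum, after the division, tends to $\sum_{i-j=d}q_{ij}\Lambda^{-j}\xi_{k-j}$.

Each of the finitely many remaining terms is a constant times $u^j$ times a product of $K'$ series $D^iA_2$, where $2\leq K'\leq K$. With $n'=n-j$, its coefficient is at most $Cn^{rK}\sum|a_{i_1}\cdots a_{i_{K'}}|$ in modulus, the sum being over indices that are at least $J$ and add up to $n'$. Call the largest index $n'-s$. Then $J\leq s\leq n'-J$ and $s\leq(1-1/K)n'$. Define $\delta$ by $e^{4\delta}=K/(K-1)$. For large $l$, by \eqref{peak}, the product of the corresponding factors $|\eta_i|$ is at most $Ce^{2\delta s}|\eta_{n_l}|$, and
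\[e^{2\delta s}\leq(n'/s)^{s/2}\leq\binom{n'}s^{1/2}.\]
Since $\sum_{i=0}^si!\,(s-i)!\leq3\,s!$, the products of the factorials of the other indices add up to at most $3^Ks!$. The coefficient is therefore bounded by
\[Cn^{rK}n!\,\Lambda^n|\eta_{n_l}|\sum_{s=J}^{n'-J}\binom{n'}s^{-1/2}\leq C'n^{rK+1-J/2}\,n!\,\Lambda^n|\eta_{n_l}|,\]
which is negligible by the choice of $J$. We conclude that
\[\sum_{i-j=d}q_{ij}\Lambda^{-j}\xi_{k-j}=0\qquad\text{for all }k\in\mathbb Z.\]

The bounded two-sided solutions of this recurrence form a non-zero, finite-dimensional, shift-invariant space. This space contains an eigenvector $(\omega^k)_{k\in\mathbb Z}$ of the shift, and boundedness gives $|\omega|=1$. Then $\chi(1/(\Lambda\omega))=0$, as required.
\end{proof}

\section{Analysis of a model free-boundary problem}\label{S:model}

\subsection{An equation on a fixed interval}
Define operators on $C[0,1]$ by
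\[\cI f(p)=\int_0^pf(q)\ud q,\quad\cJ f(p)=\int_p^1(1-q)f(q)\ud q,\quad\cG f=\cJ f+(1-p)\cI f.\]
The operator $\cG$ has the symmetric kernel $1-p\vee q$. It inverts $-\pt_p^2$ with a Neumann condition at $0$ and a Dirichlet condition at $1$, so $\cos(\pi p/2)$ is an eigenfunction with eigenvalue $4/\pi^2$.

Fix rational numbers $\beta>0$, $\beta_1>0$ and $\beta_2>-\beta_1$, and put $\cK=\beta_1\cG+\beta_2\cJ$. Fix also a polynomial $P$ with rational coefficients and $P(0)=1$, all of whose zeros are real and positive; $P\equiv1$ is allowed. We study the equation
\begin{equation}\label{R}
\frac1R=P\big(u(\cI R)^2\big)-\beta\,\pt_T\cG R-u\,\cK R,\qquad u=-\frac1T,
\end{equation}
for a function $R(T,p)$. Since $\pt_T=u^2\pt_u$, it has a unique formal solution $\sum_{n\geq0}R_n(p)u^n$. Here $R_0=1$, and the $R_n$ are polynomials with rational coefficients, found recursively. Put
\[a_n=\int_0^1R_n\ud p,\qquad\tilde a_n=\int_0^1(1-p)R_n\ud p,\qquad\Lambda=\frac{4\beta}{\pi^2},\]
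and let $A(u)=\sum a_nu^n$ and $\tilde A(u)=\sum\tilde a_nu^n$.

\begin{proposition}\label{P:borel}
The $C[0,1]$-valued series
\[\hat\rho(\zeta)=\sum_{n\geq1}\frac{(-1)^nR_n}{(n-1)!}\,\zeta^{n-1}\]
converges for $|\zeta|<1/\Lambda$ and continues analytically to $\operatorname{Re}\zeta>0$. There is $\nu>0$ such that
\begin{equation}\label{laplace}
R(T,\cdot)=1+\int_0^\infty e^{-\zeta T}\hat\rho(\zeta)\ud\zeta
\end{equation}
converges for $\operatorname{Re}T>\nu$, solves \eqref{R} and satisfies $|R-1|<1/2$. Moreover, $R\sim\sum R_n(-T)^{-n}$ as $T\to\infty$ with $|\arg T|\leq\pi/4$.
\end{proposition}

\begin{proof}
With $R=1+\rho$, equation \eqref{R} reads $\rho-\beta\pt_T\cG\rho=\mathcal N(\rho)$, where
\[\mathcal N(\rho)=\frac{\rho^2}{1+\rho}+1-P\big(u(p+\cI\rho)^2\big)+u\,\cK(1+\rho).\]
Under the inverse Laplace transform, products become convolutions, $u$ becomes the constant function $-1$, and $\pt_T$ becomes multiplication by $-\zeta$. We therefore solve
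\begin{equation}\label{fix}
\hat\rho=(1+\beta\zeta\cG)^{-1}\mathcal N(\hat\rho),
\end{equation}
where $\mathcal N$ is expanded as a power series and interpreted in this way.

Fix $\varrho<1/\Lambda$ and let $\Sigma=\{|\zeta|<\varrho\}\cup\{\operatorname{Re}\zeta>0\}$. With $\omega=\sqrt{\beta\zeta}$, we have $(1+\beta\zeta\cG)^{-1}=1-\omega^2\cG_\omega$, where $\cG_\omega$ has the kernel
\[\frac{\cosh(\omega(p\wedge q))\,\sinh(\omega(1-p\vee q))}{\omega\cosh\omega}.\]
This kernel is meromorphic in $\zeta$, with poles only at $-(2n+1)^2/\Lambda$, $n\geq0$. For large $\zeta\in\Sigma$ it is bounded by $C|\omega|^{-1}e^{-|p-q|\operatorname{Re}\omega}$, and $\operatorname{Re}\omega\geq|\omega|/\sqrt2$. Hence $(1+\beta\zeta\cG)^{-1}$ is holomorphic and uniformly bounded on $\Sigma$.

Consider the Banach space of holomorphic functions $f:\Sigma\to C[0,1]$ with finite norm
\[\|f\|=\frac{2\pi}\nu\sup_{\zeta\in\Sigma}(1+\nu^2|\zeta|^2)\,e^{-\nu|\zeta|}\,\|f(\zeta)\|_\infty.\]
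The set $\Sigma$ is star-shaped, and
\[\int_\R\frac{\mathrm dx}{(1+x^2)(1+(s-x)^2)}=\frac{2\pi}{4+s^2},\]
so $\|f*g\|\leq\|f\|\,\|g\|$. The constant function $-1$ has norm $2\pi/\nu$. Let $\delta>0$ be small and take $\nu=2\pi/\delta^2$. Every term of $\mathcal N$ contains either a factor $u$ or two factors $\rho$. On the ball $\|\hat\rho\|\leq\delta$, the right-hand side of \eqref{fix} thus has norm $O(\delta^2)$ and Lipschitz constant $O(\delta)$. For small $\delta$ it has a fixed point there.

For this fixed point, \eqref{laplace} solves \eqref{R} in $\operatorname{Re}T>\nu$, with $|R-1|\leq\delta/4$. By Watson's lemma, $R$ has an asymptotic expansion in the stated sector, whose coefficients are determined by the Taylor coefficients of the fixed point at $0$. The expansion may be differentiated termwise on the real axis, so it is the formal solution of \eqref{R}. The fixed point therefore has the stated Taylor series, which consequently converges for $|\zeta|<\varrho$. Finally, $\varrho<1/\Lambda$ was arbitrary.
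\end{proof}

Note that $R$ is real for real $T$. The Borel sums of $A(-1/T)$ and $\tilde A(-1/T)$ are
\[\sA(T)=\int_0^1R(T,p)\ud p,\qquad\tilde\sA(T)=\int_0^1(1-p)R(T,p)\ud p,\qquad T>\nu.\]

\begin{theorem}\label{T:model}
We have
\[\lim_{n\to\infty}(a_n/n!)^{1/n}=\lim_{n\to\infty}(\tilde a_n/n!)^{1/n}=4\beta/\pi^2.\]
The series $A,\tilde A$ and the functions $\sA,\tilde\sA$ are differentially transcendental.
\end{theorem}

\begin{proof}
Put $\psi=u(\beta u\pt_u\cG+\cK)R$ and $E=1/P(u(\cI R)^2)$, so that \eqref{R} becomes
\[R=\sum_{k\geq0}E^{k+1}\psi^k.\]
The Taylor coefficients of $1/P$ are non-negative. For $f\geq0$ we have $0\leq\cJ f\leq\cG f$, and so $\cK f\geq\beta_0\cG f$, where $\beta_0=\min(\beta_1,\beta_1+\beta_2)>0$. By induction, the coefficients of the formal series $R$, $\psi$ and $E$ are all non-negative on $[0,1]$, and
\[R_{n+1}\geq\psi_{n+1}\geq(\beta n+\beta_0)\,\cG R_n.\]
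Hence the numbers $r_n=\int_0^1R_n\cos(\pi p/2)\ud p$ satisfy
\[r_{n+1}\geq\frac4{\pi^2}(\beta n+\beta_0)\,r_n,\qquad r_0>0.\]
Since $a_n\geq\tilde a_n\geq2r_n/\pi$, both lower limits are at least $\Lambda$. By Proposition~\ref{P:borel}, both upper limits are at most $\Lambda$.

As $\pi$ is transcendental, Proposition~\ref{P:crit} shows that $A$ and $\tilde A$ are differentially transcendental. For each $N$, the function $\Wr_N[\sA]$ then has a non-zero asymptotic expansion at infinity, and so does $\Wr_N[\tilde\sA]$. Now apply \eqref{wr}.
\end{proof}

\subsection{The corresponding free boundary}

\begin{lemma}\label{L:hod}
Let $f>0$, $g>0$ and $T>\nu$ be smooth functions of a real variable $r$. Put $\ell=f/(2g)$ and $u=-1/T$, and assume that
\begin{equation}\label{cond}
2\ell^2T'=\beta,\qquad2\ell\ell'=\beta_1u,\qquad2\ell^2f'/f=\beta_2u.
\end{equation}
Let $Y=\ell\,\sA(T)$, and define $w(r,y)$ for $0\leq y\leq Y(r)$ by
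\begin{equation}\label{param}
y=\ell\,\cI R(T,p),\qquad w=f\ell\,\cJ R(T,p),\qquad0\leq p\leq1.
\end{equation}
Then $0<w\leq w(r,0)=f\ell\,\tilde\sA(T)$ for $y<Y$, and
\begin{equation}\label{fbp}
w_r+\tfrac12w_{yy}=g\,P(uy^2/\ell^2),\quad w_y(r,0)=-f,\quad w(r,Y)=w_y(r,Y)=0.
\end{equation}
\end{lemma}

\begin{proof}
Since $R>0$, the parametrisation is regular, and
\[w_y=-f(1-p),\qquad\tfrac12w_{yy}=g/R.\]
This gives the bounds and the boundary conditions. Differentiate the identity $w+f(1-p)y=f\ell\,\cG R$ with respect to $r$ at fixed $p$. The terms containing $\pt y/\pt r$ cancel, and we obtain
\[w_r=f\ell T'\,\pt_T\cG R+f\ell'\,\cG R+f'\ell\,\cJ R=g\,(\beta\pt_T\cG R+u\cK R).\]
The differential equation now follows from \eqref{R}.
\end{proof}

\begin{example}[Power functions]
Let $r<0$, $f=f_0(-r)^k$ and $g=g_0(-r)^j$, where $f_0,g_0>0$, and $k,j$ are rational with $k-j>1/2$ and $2k>j$. Then \eqref{cond} holds with
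\begin{equation}\label{power}
u=\ell^2/r,\qquad\beta=4(k-j)-2,\qquad\beta_1=2(k-j),\qquad\beta_2=2k,
\end{equation}
and the right-hand side of the equation in \eqref{fbp} is $g\,P(y^2/r)$.
\end{example}

\section{Analyticity of the optimal stopping boundaries}\label{S:an}

We consider priors of the following two kinds. The flat prior is included in the first.
\begin{enumerate}
\item[(I)] $\mu$ has a positive density at the origin, in the sense that $\mu([0,\delta])/\delta$ and $\mu([-\delta,0])/\delta$ have a common limit in $(0,\infty)$ as $\delta\downarrow0$.
\item[(II)] $\mu$ is symmetric, and its support is compact and does not contain $0$.
\end{enumerate}

\subsection{The Legendre transform of the value function}
Let $\Omega$ be the image of $(0,\infty)\times\R$ under $(t,x)\mapsto(t,m(t,x))$. Define the volatility of $M$ on $\Omega$ by $\sigma(t,m(t,x))=m_x(t,x)$. It is positive and real analytic. In the variable $z=m(t,x)$, the operator $\pt_t+\cA$ becomes $\pt_t+\frac12\sigma^2\pt_z^2$. A Legendre transform in $z$ replaces the free-boundary problem by the Dirichlet problem
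\begin{equation}\label{F}
F_t+2c=\frac{\sigma^2(t,F_p)}{2F_{pp}}\quad\text{for }|p|\leq1,\qquad F(t,\pm1)=0.
\end{equation}

\begin{lemma}\label{L:leg}
Let $t_0>0$, and let $F\in C^{1,2}([t_0,\infty)\times[-1,1])$ be a bounded solution of \eqref{F} with $F_{pp}>0$ and $(t,F_p)\in\Omega$. Then, for $t\geq t_0$,
\[v(t,x)=\max_{|p|\leq1}\big(p\,m(t,x)-F(t,p)\big),\]
and $\mathcal C$ is given by $F_p(t,-1)<m(t,x)<F_p(t,1)$. In particular, there is at most one such $F$.
\end{lemma}

\begin{proof}
Let $U(t,z)=\max_p(pz-F(t,p))$. The maximiser $p$ is unique, so $U$ is $C^1$ with $U_z=p$ and $U_t=-F_t$. If $F_p(t,-1)<z<F_p(t,1)$, then $|p|<1$, $U>|z|$ and $U_{zz}=1/F_{pp}$, so $U_t+\frac12\sigma^2U_{zz}=2c$. Otherwise $U=|z|$. Moreover, $U-|z|\leq\sup|F|$. Thus Lemma~\ref{L:ver} applies to $U(t,m(t,x))$. Uniqueness holds because the convex function $F(t,\cdot)$ is determined by $U(t,\cdot)$.
\end{proof}

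\begin{lemma}\label{L:bdd}
For $0<t_1<t_2$, the set $\mathcal C\cap\{t_1\leq t\leq t_2\}$ is bounded.
\end{lemma}

\begin{proof}
We treat large positive $x$, the other case being symmetric. Since $|m|=m+2m^-$,
\[v(t,x)-m(t,x)=2\sup_\tau\E_{t,x}[M^-_{t+\tau}-c\tau].\]
For large $x$ we have $m>0$ on $[t_1,t_2+1]\times[x-1,x+1]$, and the minimum $L_*$ of $L$ on this rectangle tends to infinity with $x$. Let $\tau_1=1\wedge\inf\{s:|X_{t+s}-x|=1\}$. Write $\P^0$ for the law under which $X$ has no drift, and put $C=\int h^-(\theta)e^{-\theta^2t_1/2}\mu(\mathrm d\theta)$. Changing measure up to time $\tau_1$, we get
\begin{align*}
L(t,x)\,\E_{t,x}[M^-_{t+\tau}]&\leq L(t,x)\,\E_{t,x}[h^-(B);\tau\geq\tau_1]\leq C\,\P^0(\tau\geq\tau_1),\\
L(t,x)\,\E_{t,x}[\tau]&\geq L_*\,\E^0[\tau\wedge\tau_1].
\end{align*}
Furthermore,
\[\P^0(\tau\geq\tau_1)\leq\E^0\big[(X_{t+\tau\wedge\tau_1}-x)^2+\tau\wedge\tau_1\big]=2\,\E^0[\tau\wedge\tau_1].\]
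Hence $v(t,x)=m(t,x)$ as soon as $cL_*\geq2C$.
\end{proof}

\subsection{The equation at large times}
Fix $c>0$. In both cases we rescale \eqref{F}, written for the cost $\lambda c$, to the form
\begin{equation}\label{G}
\beta G_T+\phi(T)G+\lambda=\frac{S(T,G_p)}{G_{pp}},\qquad G(T,\pm1)=0.
\end{equation}
Unless otherwise stated, $\lambda=1$.

\smallskip\noindent\underline{Case (I).}
Let $Z$ be a standard normal variable, and put
\[\kappa=\E|Z|^{1+\alpha},\qquad H(\xi)=\kappa^{-1}\E[h(\xi+Z)],\qquad H_t(\xi)=\kappa^{-1}t^{\alpha/2}m(t,\xi\sqrt t).\]
The function $H$ is entire, $H(0)=0$ and $H'(0)=1$. For the flat prior $H_t=H$, and \eqref{htrans} gives
\begin{equation}\label{Hode}
H''+\xi H'=\alpha H.
\end{equation}
For any prior satisfying (I),
\begin{equation}\label{Hlim}
H_t\to H\ \text{ uniformly on }\{\xi\in\C:|\xi|\leq1\}\ \text{ as }t\to\infty,\ |\arg t|\leq\pi/4.
\end{equation}
To see this, substitute $\theta=\eta/\sqrt{|t|}$ in the two integrals defining $m$. The measures $\sqrt{|t|}\,\mu(\cdot/\sqrt{|t|})$ converge vaguely to a positive multiple of Lebesgue measure. They give mass at most $Cs$ to $[-s,s]$ for every $s>0$, and the integrands have uniform Gaussian decay. Since the limiting denominator has no zeros, \eqref{Hlim} follows. By Rouch\'e's theorem, $H_t^{-1}\to H^{-1}$ uniformly on a disc about $0$.

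The substitution
\begin{equation}\label{Tdef}
T=(4c/\kappa)^2\,t^{2+\alpha},\qquad F=\frac{\kappa^2}{4c}\,t^{-1-\alpha}\,G
\end{equation}
gives \eqref{G} with
\[\beta=4+2\alpha,\qquad\phi=-\frac{2+2\alpha}T,\qquad S(T,z)=H_t'\big(H_t^{-1}(T^{-1/2}z)\big)^2.\]
We put $S_0=1$ and $G_0=(p^2-1)/2$.

\smallskip\noindent\underline{Case (II).}
Let $\theta_*$ be the least positive point of the support. As $t\to\infty$, the measures $\mu_{t,0}$ converge weakly to the symmetric law on $\{\pm\theta_*\}$. Hence $m(t,x)\to\theta_*^\alpha\tanh(\theta_*x)$ as $\operatorname{Re}t\to\infty$ with $\operatorname{Im}t$ bounded, locally uniformly in the strip $|\operatorname{Im}x|<\pi/(2\theta_*)$. The limit is injective there, so
\[\sigma(t,z)\to\sigma_\infty(z):=\theta_*^{1+\alpha}(1-\theta_*^{-2\alpha}z^2)\]
uniformly on a complex neighbourhood of any compact subinterval of $(-\theta_*^\alpha,\theta_*^\alpha)$. With $\ep=1/(4c)$, the substitution $T=t/\ep^2$, $F=\ep G$ gives \eqref{G} with
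\[\beta=2,\qquad\phi=0,\qquad S(T,z)=\sigma^2(\ep^2T,\ep z).\]
We put $S_0(z)=\sigma_\infty^2(\ep z)$, and let $G_0$ be the even solution of $G_0''=S_0(G_0')$ with $G_0(\pm1)=0$. Its derivative stays strictly between the two zeros of $S_0$.

\smallskip
In both cases $G_0''=S_0(G_0')>0$, and there is a complex neighbourhood $\mathcal U$ of $G_0'([-1,1])$ with the following property. The functions $\phi$ and $S$ are holomorphic for $z\in\mathcal U$, $\operatorname{Im}T$ bounded and $\operatorname{Re}T$ large, and
\begin{equation}\label{lim}
|\phi(T)|+\sup_{z\in\mathcal U}|S(T,z)-S_0(z)|\to0\quad\text{as }\operatorname{Re}T\to\infty\text{ with }\operatorname{Im}T\text{ bounded}.
\end{equation}

Let $\cY_{T_0}$ be the parabolic H\"older space $C^{1/4,1/2}$ of bounded complex functions on $[T_0,\infty)\times[-1,1]$. Let $\cX_{T_0}$ consist of the functions in $C^{1+1/4,2+1/2}$ on the same set that vanish at $p=\pm1$. We use the Schauder estimates and the solvability of the Cauchy--Dirichlet problem for linear uniformly parabolic equations with H\"older coefficients \cite[Chapters IV and V]{Li}. Parabolic time runs in the direction of decreasing $T$.

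\begin{lemma}\label{L:lin}
Let $k_0,k_1,k_2\in\cY_{T_0}$ be real with $\inf k_2>0$. Assume that, as $T\to\infty$, they approach functions of $p$ alone in the norm of $\cY_T$, the limit of $k_0$ being zero. Then $\beta\pt_T+k_2\pt_p^2+k_1\pt_p+k_0$ is an isomorphism from $\cX_{T_0}$ onto $\cY_{T_0}$.
\end{lemma}

\begin{proof}
Write the limiting operator as $\beta(\pt_T+\mathcal L)$. Since $\mathcal L$ has no zero-order term, its Dirichlet semigroup decays exponentially in the supremum norm. The only bounded solution of $(\pt_T+\mathcal L)G=f$ with zero boundary values is therefore
\[G(T)=-\int_0^\infty e^{s\mathcal L}f(T+s)\ud s.\]
The Schauder estimate bounds its H\"older norm on $[T,T+1]$ by the norm of $f$ and the supremum of $|G|$ on $[T,T+2]$. Thus the limiting operator is an isomorphism on every half-line, with a fixed bound for the inverse. By a Neumann series, the given operator is an isomorphism on $[T_1,\infty)$ for large $T_1$. A solution on $[T_1,\infty)$ extends uniquely to $[T_0,\infty)$ by solving a Cauchy--Dirichlet problem. The compatibility conditions hold because the data at $T_1$ come from a solution.
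\end{proof}

\begin{lemma}\label{L:pert}
Let $G_0$ be a real solution of $G_0''=S_0(G_0')>0$ with $G_0(\pm1)=0$, where $S_0$ is bounded and holomorphic on a neighbourhood $\mathcal U$ of $G_0'([-1,1])$. There are $\delta,C>0$, independent of $T_0$, with the following property. Suppose that $\phi(T)$ and $S(T,z)$ are holomorphic for $\operatorname{dist}(T,[T_0,\infty))<1$ and $z\in\mathcal U$, and that $|\phi|+|S-S_0|\leq\delta$ there. Then \eqref{G} has a solution $G\in\cX_{T_0}$ which depends holomorphically on $(\phi,S)$, with Lipschitz constant $C$ for the supremum norm, and equals $G_0$ when $(\phi,S)=(0,S_0)$. For real data, $G$ is real and $\inf G_{pp}>0$.
\end{lemma}

\begin{proof}
By translation we may fix $T_0$. The map
\[(G,\phi,S)\mapsto\beta G_T+\phi G+1-S(T,G_p)/G_{pp}\]
into the Banach algebra $\cY_{T_0}$ is holomorphic near $(G_0,0,S_0)$, by Cauchy's estimates, and vanishes at that point. Its derivative with respect to $G$ is
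\begin{equation}\label{linear}
\beta\pt_T+\frac S{G_{pp}^2}\,\pt_p^2-\frac{S_z}{G_{pp}}\,\pt_p+\phi,
\end{equation}
which is an isomorphism at $(G_0,0,S_0)$ by Lemma~\ref{L:lin}. The implicit function theorem gives the solution. Its local uniqueness shows that it is real for real data.
\end{proof}

We shall use the lemma together with time shifts. Suppose that the data $\phi(\cdot+s)$, $S(\cdot+s,\cdot)$ of a testing problem satisfy its hypothesis for all $s$ in a disc about $0$, and call the solutions $G^s$. For real $s$, Lemma~\ref{L:leg} identifies $G^s(T_0,\cdot)$ with the rescaled Legendre transform $G(T_0+s,\cdot)$ of the value function. Hence
\begin{equation}\label{shift}
s\mapsto G^s(T_0,\cdot)\in C^2[-1,1]\ \text{ extends }\ s\mapsto G(T_0+s,\cdot)\ \text{ holomorphically}.
\end{equation}

\subsection{Analyticity in time and cost}

\begin{theorem}\label{T:an}
Assume \textup{(I)} or \textup{(II)}. Then $\mathcal C=\{(t,x):b_1(t)<x<b_2(t)\}$, and the exit time from $\mathcal C$ is optimal. The boundaries $b_1$, $b_2$ and the function $\min_xv(t,x)$ are real analytic in $(t,c)\in(0,\infty)^2$.
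\end{theorem}

\begin{proof}
Fix $c$. Call $T_0>0$ \emph{good} if \eqref{G} has a real solution $G\in\cX_{T_0}$ with $\inf G_{pp}>0$ for which $(t,F_p)\in\Omega$. By Lemma~\ref{L:leg}, such a solution is unique. By \eqref{lim} and Lemma~\ref{L:pert}, all large $T_0$ are good, and $\|G-G_0\|_{\cX_T}\to0$ as $T\to\infty$.

Let $T_0$ be good. Then Lemma~\ref{L:lin} applies to the operator \eqref{linear} at $G$. The data are bounded and holomorphic on a uniform complex neighbourhood of $\{(T,G_p(T,p))\}$, by \eqref{lim} for large $T$ and by compactness otherwise. The implicit function theorem gives solutions $G^{s,\lambda}\in\cX_{T_0}$ of \eqref{G} with the data shifted by $s$, holomorphic in $(s,\lambda)$ near $(0,1)$. For real $(s,\lambda)$, Lemma~\ref{L:leg} shows that $G^{s,\lambda}(T_0,\cdot)$ is the rescaled Legendre transform of the value function at time $T_0+s$ for the cost $\lambda c$. Since $\min_xv=-F(t,0)$, this proves the asserted analyticity at good times. It also shows that the good times form an open half-line $(T_*,\infty)$, and that $G_T=\pt_sG^{s,1}|_{s=0}$ belongs to $\cX_{T_0}$.

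Suppose that $T_*>0$, and let $t_*$ be the corresponding value of $t$. By Lemma~\ref{L:bdd}, the points $(t,F_p)$ with $t_*<t\leq t_*+1$ lie in a compact subset of $\Omega$. Differentiating \eqref{F}, we find that $q=F_t+2c=\sigma^2/(2F_{pp})$ satisfies
\[q_t+\frac q{F_{pp}}\,q_{pp}-\frac{2q\sigma_z}\sigma\,q_p-\frac{2\sigma_t}\sigma\,q=0,\qquad q(t,\pm1)=2c.\]
The zero-order coefficient is bounded. By the maximum principle, $q$ lies between two positive constants on $(t_*,t_*+1]$, and hence so does $F_{pp}$. The equation for $q$ is thus uniformly parabolic with bounded coefficients. By the Krylov--Safonov estimate up to the lateral boundary \cite[Chapter VII]{Li}, $q$ is uniformly H\"older continuous on $(t_*,t_*+\frac12]$. So is $F_p$, by interpolation between the bounds for $F_t$ and $F_{pp}$, and therefore so are all the coefficients. The Schauder estimates now bound $q_t$, $q_p$ and $q_{pp}$ near $t_*$. It follows that $F_t$ and $F_{pp}$ are Lipschitz continuous up to $t_*$. Thus $T_*$ is good, which is a contradiction.
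\end{proof}

We write $z_i(t)=m(t,b_i(t))$ for the boundaries on the scale of $M$. For $\alpha=0$, the functions $(1+z_i)/2$ are the boundaries for the posterior probability studied in \cite{EV}.

\section{The normal prior and the Kiefer--Weiss problem}\label{S:normal}

\begin{theorem}\label{T:normal}
Let $\alpha\geq0$ be rational and $c>0$. Let $a_n$, $\sA$, $\tilde\sA$ and $\nu$ be as in Section~\ref{S:model}, with $P\equiv1$ and
\[(\beta,\beta_1,\beta_2)=(4+2\alpha,\;3+\alpha,\;\alpha-1),\]
so that $(a_n/n!)^{1/n}\to8(2+\alpha)/\pi^2$.
\begin{enumerate}
\item For the flat prior, $b_2=-b_1=b$. With $T=(4c/\kappa)^2t^{2+\alpha}$ and $\kappa=\E|Z|^{1+\alpha}$,
\begin{equation}\label{exact}
b(t)=\frac\kappa{4c}\,t^{-(1+\alpha)/2}\,\sA(T),\qquad v(t,0)=\frac{\kappa^2}{4c}\,t^{-1-\alpha}\,\tilde\sA(T)
\end{equation}
whenever $T>\nu$. The Borel sums $\sA$ and $\tilde\sA$ continue analytically along $(0,\infty)$, and \eqref{exact} then holds for all $t>0$.
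\item For every normal prior, none of $b_1,b_2,z_1,z_2$ satisfies an algebraic differential equation on any time interval.
\item For every centred normal prior, the minimal Bayes risk is a differentially transcendental function of $c$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the flat prior, put $r=-1/t$ and $y=x/t$. Then
\[\pt_t+\cA=r^2(\pt_r+\tfrac12\pt_y^2),\qquad m=\E[h(y+\sqrt{-r}\,Z)],\]
and $m_y=\kappa(-r)^{(\alpha-1)/2}$ at $y=0$. Apply Lemma~\ref{L:hod} with
\[f=\kappa(-r)^{(\alpha-1)/2},\qquad g=2c\,(-r)^{-2}.\]
By \eqref{power}, the parameters and the variable $T$ are those in the statement.

Extend $w$ by zero for $y>Y$, and let $\tilde v=|m|+w(r,|y|)$. The condition $w_y(r,0)=-f$ removes the kink of $|m|$ at $y=0$. The conditions at $y=Y$ imply that $w_r$ also vanishes there. Hence $\tilde v$ is $C^1$, and by \eqref{fbp} it satisfies the hypotheses of Lemma~\ref{L:ver} with $b_2=-b_1=tY$. This proves \eqref{exact} for $T>\nu$. The function $v$ is even in $x$ and convex in $m$, so $v(t,0)=\min_xv(t,x)$. The rest of (1) now follows from Theorem~\ref{T:an}.

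By Theorem~\ref{T:model}, $b$ is differentially transcendental. So is $z_2=\kappa t^{-\alpha/2}H(b/\sqrt t)$, because $H$ and its inverse are differentially algebraic by \eqref{Hode}. By analyticity, an equation on one interval would hold for all $t>0$. Since normal priors are translates of the flat one, (2) follows. For the prior $N(0,\gamma^2)$, the minimal risk is $\frac12\E|B|^\alpha-\frac12v(\gamma^{-2},0)$ by \eqref{risk}, with $v$ the value function of the flat prior. Thus (3) follows from the differential transcendence of $\tilde\sA$.
\end{proof}

\begin{example}[The problems of Chernoff and Bather]
For $\alpha=1$ and $\alpha=0$, respectively, \eqref{R} gives
\[A(u)=1+\tfrac43u+\tfrac{112}{15}u^2+\cdots,\qquad A(u)=1+\tfrac56u+\tfrac{117}{40}u^2+\cdots.\]
For $\alpha=c=1$ this is the expansion
\[b(t)\sim\frac1{4t}\Big(1-\frac1{12t^3}+\frac7{240t^6}-\cdots\Big)\]
of \cite{BC}, which therefore diverges for every $t$.
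\end{example}

\begin{theorem}\label{T:KW}
Let $\vartheta,c>0$, and let $\sA$ and $\nu$ correspond to $P\equiv1$ and $(\beta,\beta_1,\beta_2)=(2,1,1)$. On the half-line of times where $T:=4c^2\vartheta^{-4}e^{\vartheta^2t}>\nu$, the optimal boundaries in the Kiefer--Weiss problem \eqref{KW} are $\pm b$, where
\[b(t)=\frac\vartheta{2c}\,e^{-\vartheta^2t/2}\,\sA(T).\]
They satisfy no algebraic differential equation on any subinterval of this half-line.
\end{theorem}

\begin{proof}
Take $r=t$, $y=x$, $f=\Gamma_x(t,0+)=\vartheta e^{-\vartheta^2t/2}$ and $g=c$. Then $T=(\vartheta\ell)^{-2}$, and \eqref{cond} holds with the stated parameters. As in the preceding proof, Lemma~\ref{L:ver} shows that $\Gamma+w(t,|x|)$ is the value function. The last assertion follows from Theorem~\ref{T:model}.
\end{proof}

\section{General prior distributions}\label{S:gen}

The passage to general priors rests on the following observation.

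\begin{lemma}\label{L:count}
Let $f(t,c)$ be real analytic on $(0,\infty)^2$. If $f(\cdot,c)$ is differentially algebraic for uncountably many $c$, then there is an $N$ such that $\Wr_N[f(\cdot,c)]\equiv0$ for every $c$.
\end{lemma}

\begin{proof}
By \eqref{wr}, a single $N$ serves for uncountably many $c$. These values accumulate in $(0,\infty)$, and $\Wr_N[f(\cdot,c)](t)$ is analytic in $c$.
\end{proof}

\subsection{Priors with a density at the origin}

\begin{theorem}\label{T:density}
Let $\alpha\geq0$ be rational, and let $\mu$ satisfy \textup{(I)}. Then, for all but countably many $c>0$, none of $b_1,b_2,z_1,z_2$ satisfies an algebraic differential equation on any time interval.
\end{theorem}

\begin{proof}
We treat the upper boundary; the argument for the lower one is the same. In the variables \eqref{Tdef}, put
\[\Theta(T,c)=G_p(T,1),\qquad\Xi(T,c)=H_t^{-1}\big(T^{-1/2}\Theta(T,c)\big).\]
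Then $z_2=\kappa^2t^{-1-\alpha}\Theta/(4c)$ and $b_2=\sqrt t\,\Xi$. It thus suffices to prove the claim for $\Theta$ and $\Xi$, which are real analytic by Theorem~\ref{T:an}. For the flat prior, the data in \eqref{G} do not depend on $c$, and \eqref{exact} gives
\[\Xi^\flat(T)=T^{-1/2}\sA(T),\qquad\Theta^\flat(T)=T^{1/2}H(\Xi^\flat(T)).\]
Both of these functions are differentially transcendental.

Fix $T_0$ so large that the flat data, shifted by any $s$ with $|s|<1$, satisfy the hypothesis of Lemma~\ref{L:pert} with $\delta/2$ in place of $\delta$. We also take $T_0$ large enough that all arguments of $H_t^{-1}$ lie well inside the disc on which $H_t^{-1}\to H^{-1}$. As $c\to0$, the value of $t$ corresponding to $T+s$ tends to infinity in the sector $|\arg t|\leq\pi/4$, uniformly in $T$ and $s$. By \eqref{Hlim}, the shifted data for $\mu$ converge uniformly to the shifted flat data. By Lemma~\ref{L:pert} and \eqref{shift}, the functions $\Theta(\cdot,c)$ and $\Xi(\cdot,c)$ extend holomorphically to $|T-T_0|<1$ for small $c$, and converge there uniformly to $\Theta^\flat$ and $\Xi^\flat$.

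If $\Xi(\cdot,c)$ were differentially algebraic for uncountably many $c$, Lemma~\ref{L:count} would give $\Wr_N[\Xi(\cdot,c)]\equiv0$ for all $c$. Letting $c\to0$, we would obtain $\Wr_N[\Xi^\flat]\equiv0$, which is false. The same applies to $\Theta$.
\end{proof}

\subsection{Symmetric priors with an indifference zone}
Under (II) the flat prior does not arise as a limit, and we expand the boundary for large $c$ instead. Put $\gamma_n=(-2)^n/(2n)!$. Given functions $f(t)$ and $L(t,x)$ with $L(t,0)\neq0$, consider the equation
\begin{equation}\label{stefan}
\sum_{n\geq0}\gamma_n\,\pt_t^n\int_0^{\hat b}x^{2n}L(t,x)\ud x=\ep f(t)
\end{equation}
for a formal power series $\hat b(t;\ep)$ in $\ep$ without constant term. Series of this kind go back to Stefan \cite{St}. The left-hand side is $L(t,0)\hat b$ plus terms of degree at least two in $\hat b$ and its derivatives. Hence \eqref{stefan} has a unique solution. Each of its coefficients is a universal polynomial in $1/L(t,0)$ and finitely many derivatives of $f$ at $t$ and of $L$ at $(t,0)$.

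\begin{lemma}\label{L:stefan}
Let $\Delta$ be a disc centred on the real axis. Let $f$ and $L$ be holomorphic on $\Delta$ and $\Delta\times\C$, with $L(t,0)\neq0$. Suppose that, for small $\ep>0$ and real $t\in\Delta$, the pair $(w,b)$ is a classical solution of
\begin{equation}\label{weps}
\begin{gathered}
w_t+\tfrac12w_{xx}=\frac L{2\ep}\quad\text{for }0<x<b(t),\\
w_x(t,0)=-f(t),\qquad w(t,b(t))=w_x(t,b(t))=0.
\end{gathered}
\end{equation}
Suppose also that $b$ and the moments $I_n=\int_0^bx^{2n}w\ud x$ extend holomorphically to $\Delta$, with $b=O(\ep)$ and $I_n=O(\ep^{2n+2})$ there. Then $b\sim\hat b$ as $\ep\to0$, locally uniformly in $\Delta$.
\end{lemma}

\begin{proof}
Let $J_n=\int_0^bx^{2n}L\ud x$. Integration by parts gives
\[J_0=2\ep I_0'+\ep f,\qquad J_n=2\ep\big(I_n'+n(2n-1)I_{n-1}\big)\quad(n\geq1).\]
Since $n(2n-1)\gamma_n=-\gamma_{n-1}$, the following sum telescopes:
\[\sum_{n=0}^N\gamma_n\pt_t^nJ_n=\ep f+2\ep\gamma_N\pt_t^{N+1}I_N=\ep f+O(\ep^{2N+3}).\]
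The last estimate holds locally uniformly, by Cauchy's inequalities. So $b$ satisfies \eqref{stefan} to every order. If $b$ agrees with $\hat b$ up to $O(\ep^k)$, then the terms of degree at least two agree up to $O(\ep^{k+1})$, and hence so do $b$ and $\hat b$. The claim follows by induction.
\end{proof}

Now let $\mu$ satisfy (II), let $L$ be as in Section~\ref{S:form}, and put
\begin{equation}\label{fdef}
f(t)=\int|\theta|^{1+\alpha}e^{-\theta^2t/2}\mu(\mathrm d\theta).
\end{equation}
Both functions are entire, and $f(t)/L(t,0)=m_x(t,0)=\sigma(t,0)$.

\begin{lemma}\label{L:zero}
If the support of $\mu$ has more than two points, then the meromorphic function $f/L(\cdot,0)$ has a zero in $\C$.
\end{lemma}

\begin{proof}
Otherwise $\Psi=L(\cdot,0)/f$ is entire. Let $\theta_*<\theta^*$ be the least and the greatest positive points of the support. Both $L(\cdot,0)$ and $f$ are bounded in the right half-plane. After multiplication by $e^{(\theta^*)^2t/2}$, both are bounded in the left one. We use Krein's theorem \cite[Theorems 6.17 and 6.18]{RR}: an entire function which is a quotient of bounded holomorphic functions in each of these half-planes has exponential type, and its type is the larger of the two numbers $\limsup_{t\to\pm\infty}|t|^{-1}\log|\Psi(t)|$. On the real axis,
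\[(\theta^*)^{-1-\alpha}\leq\Psi\leq\theta_*^{-1-\alpha}.\]
So $\Psi$ has type zero and is bounded on a line, and by the Phragm\'en--Lindel\"of theorem it is constant. This is impossible, since the two bounds are its limits at $-\infty$ and $+\infty$.
\end{proof}

\begin{theorem}\label{T:gap}
Let $\alpha\geq0$ be rational, and let $\mu$ satisfy \textup{(II)} and have more than two points in its support. Then, for all but countably many $c>0$, none of $b_1,b_2,z_1,z_2$ satisfies an algebraic differential equation on any time interval.
\end{theorem}

\begin{proof}
By symmetry, $b_2=-b_1=:b$ and $z_2=-z_1$. Suppose that $b$ is differentially algebraic for uncountably many $c$. By Theorem~\ref{T:an} and Lemma~\ref{L:count}, there is an $N$ such that $\Wr_N[b]\equiv0$ for all $c$.

\smallskip\noindent\underline{Step 1: expansion for large $c$.}
Let $\ep=1/(4c)$. By \eqref{htrans} and $v_x(t,0)=0$, the function $w=L\,(v-m)$ solves \eqref{weps} with $f$ given by \eqref{fdef}. Let $\Delta=\{|t-t_1|<1\}$. We apply Lemma~\ref{L:pert} with the constant function $S_0=\sigma_\infty^2(0)$ and with $T_0=t_1/\ep^2$. If $t_1$ is large and $\ep$ is small, the data $\sigma^2(\ep^2(T+s),\ep z)$ satisfy its hypothesis for all $|s|<\ep^{-2}$, and $L(t,0)\neq0$ on $\Delta$. By \eqref{shift}, $G(t/\ep^2,\cdot)$ extends to a holomorphic map from $\Delta$ to $C^2[-1,1]$, bounded uniformly in $\ep$.

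The function $G$ is even in $p$, and by Lemma~\ref{L:leg} the interval $0\leq x\leq b(t)$ is parametrised by $0\leq p\leq1$ through
\[m(t,x)=\ep G_p,\qquad w=\ep L(t,x)\big((p-1)G_p-G\big).\]
Thus $x$, $\pt x/\pt p$ and $w$ are holomorphic in $t\in\Delta$ and of order $\ep$. Lemma~\ref{L:stefan} gives $b\sim\hat b$, and therefore
\begin{equation}\label{formal}
\Wr_N[\hat b]=0
\end{equation}
as a formal series in $\ep$. The coefficients of $\hat b$ are meromorphic in the whole plane, so \eqref{formal} holds throughout $\C$.

\smallskip\noindent\underline{Step 2: magnification at a complex time.}
By Lemma~\ref{L:zero}, there are $t_0\in\C$, integers $k>j\geq0$ and non-zero constants $f_0$, $L_0$ such that
\[f(t)\sim f_0(t_0-t)^k,\qquad L(t,0)\sim L_0(t_0-t)^j\qquad\text{as }t\to t_0.\]
For $\delta>0$, put
\[f^\delta(r)=\frac{f(t_0+\delta r)}{f_0\delta^k},\qquad L^\delta(r,y)=\frac{L(t_0+\delta r,\sqrt\delta\,y)}{L_0\delta^j}.\]
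A change of variables shows that the solution of \eqref{stefan} for these data is
\[\hat b^\delta(r;\ep)=\delta^{-1/2}\,\hat b\big(t_0+\delta r;\;\ep\,\delta^{j-k+1/2}L_0/f_0\big).\]
Hence $\Wr_N[\hat b^\delta]=0$.

The function $L^\delta$ is even in $y$ and solves $L^\delta_r+\frac12L^\delta_{yy}=0$, so $L^\delta=\sum_n\gamma_ny^{2n}\pt_r^nL^\delta(r,0)$. As $\delta\to0$, the data therefore converge, locally uniformly in $r$ and coefficientwise in $y$, to
\[f^0=(-r)^k,\qquad L^0=(-r)^jP(y^2/r),\qquad P(z)=\sum_{n=0}^j\frac{j!}{(j-n)!}\,\gamma_nz^n.\]
It follows that each coefficient of $\hat b^\delta$ converges, locally uniformly in $r\neq0$, to the corresponding coefficient of the solution $\hat b^0$ for the data $f^0$, $L^0$. Consequently, $\Wr_N[\hat b^0]=0$.

\smallskip\noindent\underline{Step 3: identification of the limit.}
The polynomial $P(\xi^2)$ is a multiple of the Hermite polynomial $\mathit{He}_{2j}(\xi)$, so the zeros of $P$ are real and positive. We may thus apply Section~\ref{S:model} with this $P$ and the parameters \eqref{power}, taking $f=(-r)^k$ and $g=(-r)^j/(2\ep)$. Then $\ell=\ep(-r)^{k-j}$, and Lemma~\ref{L:hod} provides a solution of \eqref{weps} for the data $f^0$, $L^0$. By \eqref{param} and Proposition~\ref{P:borel}, this solution satisfies the hypotheses of Lemma~\ref{L:stefan} on a small disc about $r=-1$. Comparing the two expansions of its boundary, we find that
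\[\hat b^0=\ep(-r)^{k-j}A\big(\ep^2r^{2(k-j)-1}\big).\]
The powers of $r$ tend to infinity with those of $\ep$, so we may put $\ep=1$ in the identity $\Wr_N[\hat b^0]=0$ and regard it as an identity in $\C[[r]]$. This shows that $A$ is differentially algebraic, contrary to Theorem~\ref{T:model}.

\smallskip
If instead $z_2$ is differentially algebraic for uncountably many $c$, Step 1 gives $\Wr_N[m(t,\hat b)]=0$. We have $Lm=\sum_n\gamma_nf^{(n)}(t)\,x^{2n+1}/(2n+1)$. Under the rescaling of Step 2, a constant multiple of $m$ therefore converges to a non-zero rational function $m^0(r,y)$ which is odd in $y$. As before, $m^0(r,\hat b^0)$ with $\ep=1$ is differentially algebraic. Since $m^0$ is not constant in $y$, the series $\hat b^0$ is algebraic over $\C(r,m^0(r,\hat b^0))$, and we reach the same contradiction.
\end{proof}

\begin{example}[Exceptional costs]
For the symmetric prior on $\{\pm\theta\}$, the optimal rule from every starting point is to stop on leaving $(-a,a)$ and to decide by the sign of $X$. Here $a$ is determined by
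\[\sinh(2\theta a)+2\theta a=\theta^{2+\alpha}/c,\]
see \cite[Theorem 21.1]{PS}. So two-point priors must be excluded in Theorem~\ref{T:gap}.

Now let $0<\theta_1<\theta_2$. The ratio of the left-hand sides for $\theta_2$ and $\theta_1$ tends to $\theta_2/\theta_1$ as $a\to0$, and to infinity as $a\to\infty$. It therefore equals $(\theta_2/\theta_1)^{2+\alpha}$ for some $a$. At the corresponding cost, one rule is optimal for both two-point priors, and hence for every symmetric prior on $\{\pm\theta_1,\pm\theta_2\}$. Such a four-point prior has constant boundaries at this cost, although its boundaries are differentially transcendental for all but countably many costs.
\end{example}

\end{document}
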